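\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\noindent{\bf Proof:\/}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{\bf Strategy-proof Job Matching with Limited Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms with known utilities hire workers whose disutilities are private. We ask how much ex post stability a strategy-proof mechanism can deliver when it may be random and inefficient. A {\sl blocking rule} limits the numbers of workers that a deviating firm may dismiss, hire from unemployment, and poach. For every rule that allows one dismissal and, separately, one hire, we find the largest domain of firm utilities on which a strategy-proof and stable mechanism exists. Domains are required to contain the unit-demand utilities and to be closed under adding unproductive workers. The largest domain is always weak substitutes, submodularity, or gross substitutes, and the VCG mechanism is stable on it. Gross substitutes becomes necessary as soon as a firm may also poach a single worker, even though outcomes immune to all one-worker deviations exist under weak substitutes. The necessity results assume that disutilities can be slightly negative, or else that the utility in question is strictly increasing.
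\end{abstract}

\section{Introduction}

In the job-matching model of \cite{KC82}, strategy-proofness for workers and full stability are compatible when firm utilities satisfy gross substitutes, a condition that almost no utility function meets. \cite{BM26} propose a way around this. An organization that assigns workers to its subsidiaries can forbid some deviations, so its mechanism has to withstand only the remaining ones. They show that no firm makes a loss in the VCG mechanism if and only if utilities satisfy weak substitutes. They also show that no firm wants to dismiss workers if and only if utilities are submodular.

This leaves open how far the approach can go. Which deviations must the organization forbid? Could it forbid fewer by giving up efficiency or by using lotteries? Once blocking is limited, stability no longer implies efficiency, so the VCG mechanism is only one of many candidates.

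The test case is a very weak requirement. Call an outcome {\sl locally stable} if it is individually rational and no firm gains by dismissing one worker or by adding one worker. In such an outcome no salary exceeds the worker's marginal product, and no worker would be better off earning her marginal product at another firm. Locally stable outcomes exist whenever utilities satisfy weak substitutes: choose an efficient matching and pay each worker her marginal product at her firm. Nevertheless, it may be impossible to select them in a strategy-proof way.

\begin{example}\label{ex:one}
{\rm Firm $f$ has tasks $A$, $B$, $C$, worth 5, 7, 1. Its utility is the total worth of the tasks that its staff can do, which is submodular. Worker 1 can do $B$ and $C$, worker 2 can do $A$, and worker 3 can do $A$ and $B$. Firm $h$ has one position, in which the three workers are worth 2, 3, 0. Their disutilities are $x$, 1, 6 at $f$ and 1, 0, 1 at $h$. Only $x\ge 0$ is private.

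Consider a locally stable outcome. If 1 works at $f$, then 3 adds less than her disutility there and is not hired, so 2 works at $f$. Firm $h$ is vacant, and it poaches 1 unless her payoff is at least 1. If 1 does not work at $f$, then 3 does, 2 works at $h$, and 1 is unemployed. The first case must occur when $x=0$.

A deterministic strategy-proof mechanism offers 1 a fixed salary at $f$. When $x$ is slightly below this salary, she works at $f$ with a payoff close to zero, and $h$ poaches her.}\hfill$\square$
\end{example}

We describe a deviation by three numbers: how many workers the firm dismisses, how many it hires from unemployment, and how many it poaches. A {\sl blocking rule} is a downward-closed set of permitted triples. It is {\sl at-will} if it permits dismissing one worker and, separately, hiring one unemployed worker. Our main result, Theorem~\ref{th:main}, covers every at-will rule. Among domains that contain the unit-demand utilities and are closed under adding unproductive workers, the largest one on which a strategy-proof and stable mechanism exists is as follows.

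\begin{center}
\begin{tabular}{|p{9.7cm}|l|}
\hline
The at-will rule permits & Largest domain\\ \hline\hline
poaching one worker, or replacing two employees by one unemployed worker & gross substitutes\\ \hline
neither of these, but dismissing two workers at once & submodularity\\ \hline
none of the above & weak substitutes\\ \hline
\end{tabular}
\end{center}

The mechanism may be random and need not be efficient. Stability is required of the realized outcome. In each row the VCG mechanism is stable on the whole domain, so neither inefficiency nor randomization enlarges the domain. Necessity is proved for a type space that includes slightly negative disutilities. For strictly increasing utilities, non-negative disutilities suffice.

The main step is Theorem~\ref{th:poach}. For any utility that violates gross substitutes, we add two unit-demand firms and one worker so that no strategy-proof mechanism is locally stable. If firms may also replace an employee by an unemployed worker, nothing has to be added. With at least two firms and three workers, the impossibility then holds at almost every profile of submodular utilities (Theorem~\ref{th:generic}).

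When poaching is forbidden, the table holds market by market (Theorem~\ref{th:nopoach}). This extends the two theorems of \cite{BM26} from VCG to all strategy-proof mechanisms that are stable under an at-will rule. It also corrects a remark in their Section~5.1. They state there, without proof, that submodularity suffices when a firm may block with its own workers and the unemployed. That rule requires gross substitutes.

Earlier results on the necessity of gross substitutes concern the core. \cite{GS99} show that Walrasian equilibria can fail to exist without it, and \cite{AM02} show that the VCG outcome of an auction can leave the core. \cite{BM26} report a theorem, which they cite as [BIK25], that a strategy-proof and fully stable job-matching mechanism exists only under gross substitutes. \cite{HM05}, \cite{Sc18} and \cite{HKW21} give maximal domains for strategy-proof and fully stable matching with contracts or discrete salaries. In these papers each firm must hold a set of workers that it would choose, whereas local stability leaves the mechanism free to pick among local optima. The manipulation at the end of the proof of Theorem~\ref{th:poach} follows Hatfield and Milgrom's use of a failure of the law of aggregate demand. The work lies in showing that the mechanism's freedom cannot prevent it.

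Adding or deleting one link at a time is the test used by \cite{JW96} for networks. Stability without dismissals is studied by \cite{FKLS17}, and \cite{KM26} weaken the core in another direction, through stable sets.

Section~\ref{se:model} sets up the model and Section~\ref{se:sp} treats mechanisms. The theorems are in Section~\ref{se:main}. Section~\ref{se:disc} considers rules that forbid dismissals, shows that multiplicative slack does not remove the impossibility, and lists what remains open.

\section{The model}\label{se:model}

A {\bf market} consists of a finite set $F$ of firms, a set $W$ of $n$ workers, and a commonly known utility function $u_f:2^W\to\mathbb{R}$ for each firm. Utility functions are weakly increasing and vanish at $\emptyset$. The type of worker $w$ lists her disutility $c_w(f)$ at each firm. We put $c_w(\emptyset)=0$.

\medskip\noindent
{\sc Type Assumption:} Each worker's set of types is $[-\eta,\infty)^F$, where $\eta>0$ is fixed and may be arbitrarily small.

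\medskip
This lets a worker create positive surplus at a firm where her marginal product is zero. Our necessity proofs use negative disutilities only at the firm $f$ whose utility violates the condition in question. If $u_f$ is strictly increasing, they therefore apply with $\eta=0$ too. To see this, take $\kappa>0$ below all marginal products of $f$, subtract $\kappa|T|$ from $u_f(T)$, and subtract $\kappa$ from all disutilities and salaries at $f$. No payoff changes, and neither does any of the three conditions defined next.

Write $u(w\,|\,T):=u(T\cup w)-u(T\setminus w)$ for the marginal product of $w$ at $T$. For distinct $i,j\notin S$, let
\[
d_{ij}(S):=u(i\,|\,S)-u(i\,|\,S\cup j)=u(S\cup i)+u(S\cup j)-u(S\cup\{i,j\})-u(S).
\]
The function $u$ satisfies {\bf weak substitutes} if $\sum_{w\in T}u(w\,|\,T)\le u(T)$ for all $T$. It is {\bf submodular} if every $d_{ij}(S)$ is non-negative. It satisfies {\bf gross substitutes} if, whenever a set is demanded and some salaries then rise, its members with unchanged salaries are all contained in some set demanded at the new salaries. Each condition implies the one before it. We use the following characterization.

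\begin{fact}[\citealp{RGP02}]\label{fa:gs}
A utility function satisfies gross substitutes if and only if it is submodular and $d_{ij}(S)\ge\min\{d_{ik}(S),d_{jk}(S)\}$ for all $S$ and all distinct $i,j,k\notin S$.
\end{fact}

Thus, if $u$ is submodular but violates gross substitutes, there are a set $S$ and workers outside it, whom we label $1,2,3$, such that
\begin{equation}\label{eq:triple}
0\le d_{12}<d_{23}\le d_{13}.
\end{equation}
Here and below we omit the argument $S$. A utility is {\bf unit-demand} if $u(T)=\max_{w\in T}b_w$ for some values $b_w\ge0$. Unit-demand utilities satisfy gross substitutes.

A {\bf matching} $\mu$ gives each worker an employer $\mu(w)\in F\cup\{\emptyset\}$, and $\mu(f)$ is the staff of $f$. An {\bf outcome} $(\mu,p)$ adds a salary $p(w)\in\mathbb{R}$ for each worker, paid by her employer and equal to zero if she is unemployed. At a given type profile, let
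\[
\pi_w:=p(w)-c_w(\mu(w)),\qquad \pi(T):=\sum_{w\in T}\pi_w,\qquad v_f(T):=u_f(T)-\sum_{w\in T}c_w(f).
\]
Worker $w$'s payoff is $\pi_w$ and firm $f$'s payoff is $v_f(\mu(f))-\pi(\mu(f))$. The outcome is {\bf individually rational (IR)} if all payoffs are non-negative.

Suppose that $f$ changes its staff to $T$ and gives each member of $T$ her current payoff. Its {\bf gain} is
\[
\big[v_f(T)-\pi(T)\big]-\big[v_f(\mu(f))-\pi(\mu(f))\big].
\]
The deviation {\bf blocks} if the gain is positive. Its {\bf kind} is $(a,b,k)$, where $a=|\mu(f)\setminus T|$, $b$ is the number of unemployed workers in $T$, and $k$ is the number of other firms' employees in $T$.

A {\bf blocking rule} is a set $\B\subseteq\mathbb{Z}_+^3$ that is downward closed in the coordinatewise order. It is {\bf at-will} if it contains $(1,0,0)$ and $(0,1,0)$. An outcome is {\bf $\B$-stable} if it is IR and no deviation whose kind lies in $\B$ blocks it. The rule $\mathbb{Z}_+^3$ gives the core. An outcome is {\bf locally stable} if it is stable under the rule
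\[
\{(0,0,0),\ (1,0,0),\ (0,1,0),\ (0,0,1)\}.
\]
To each rule we attach a class of utility functions:
\[
\C(\B):=\begin{cases}
\text{gross substitutes} & \text{if }(0,0,1)\in\B\text{ or }(2,1,0)\in\B,\\
\text{submodular} & \text{if neither of these holds and }(2,0,0)\in\B,\\
\text{weak substitutes} & \text{otherwise.}
\end{cases}
\]

\section{Strategy-proof and Stable Implementation}\label{se:sp}

A {\bf mechanism} maps each profile of reported types to a probability distribution over outcomes. It is {\bf $\B$-stable} if, at every profile, its outcome is $\B$-stable with probability one. IR bounds the salaries, so expected payoffs are well defined. The mechanism is {\bf strategy-proof} if a truthful report maximizes each worker's expected payoff, whatever the others report. Deterministic strategy-proof mechanisms and lotteries over them are special cases.

The first part of the next lemma is the envelope formula of \cite{My81}, and the second is Gr\"onwall's inequality. The proof is in the Appendix.

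\begin{lemma}\label{lm:env}
Fix a strategy-proof mechanism, a worker $w$, a firm $f$, and all disutilities other than $c_w(f)$. Let $c_w(f)=\bar c-s$, where $\bar c$ is a constant and $s\in[\underline s,\overline s]$. Let $U(s)$ be the expected payoff of $w$ and $q(s)$ the probability that she works at $f$.
\begin{enumerate}
\item[(i)] $U(\overline s)=U(\underline s)+\int_{\underline s}^{\overline s}q(s)\,ds$.
\item[(ii)] If $\lambda>0$ and $U(s)\ge\lambda q(s)$ for all $s$, then $U(\overline s)\le U(\underline s)\,e^{(\overline s-\underline s)/\lambda}$.
\end{enumerate}
\end{lemma}

Part (ii) limits what lotteries can do. If a worker must receive a payoff of at least $\lambda$ whenever she gets a job, then her chance of getting it cannot be phased in from an expected payoff of zero.

\subsection{The VCG Mechanism}

Let $V(A)$ be the maximum of $\sum_f v_f(\mu(f))$ over matchings that employ only workers in $A$. The {\bf VCG mechanism} selects a matching that attains $V(W)$ and sets salaries so that $\pi_w=V(W)-V(W\setminus w)$. It is strategy-proof. Under gross substitutes these payoffs are the largest Walrasian prices of the workers, which gives the following fact.\footnote{See also \cite{HKK14}. Negative disutilities cause no difficulty. Adding $\eta|T|$ to every $u_f(T)$ and $\eta$ to every disutility preserves gross substitutes and leaves each $v_f$ unchanged.}

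\begin{fact}[\citealp{KC82,GS99}]\label{fa:core}
If every $u_f$ satisfies gross substitutes, then every VCG outcome is IR and no deviation blocks it.
\end{fact}

The next lemma supplies sufficiency in all our characterizations. Its part (ii) adds little to Fact~\ref{fa:core} and the results of \cite{BM26}. The proof is in the Appendix.

\begin{lemma}\label{lm:vcg}
(i) In any market, no deviation of kind $(a,b,0)$ with $a\le1$ blocks a VCG outcome.
(ii) If every $u_f$ belongs to $\C(\B)$, then the VCG mechanism is $\B$-stable.
\end{lemma}

\section{Limited Blocking by Firms}\label{se:main}

We first fix some conventions for the necessity proofs. Given an outcome, let
\[
m_w(g):=u_g(w\,|\,\mu(g))-c_w(g),\qquad m_w(\emptyset):=0,
\]
be the net contribution of $w$ at $g$. Stability under an at-will rule gives $0\le\pi_w\le m_w(\mu(w))$ for every worker. It also gives $m_w(g)\le0$ for every unemployed $w$ and every firm $g$. Local stability gives more:
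\begin{equation}\label{eq:local}
m_w(g)\ \le\ \pi_w\ \le\ m_w(\mu(w))\qquad\text{for all }w\text{ and all }g\in F\cup\{\emptyset\},\ g\ne\mu(w).
\end{equation}
In particular, each worker is then placed where her net contribution is largest.

Firm $g$ is {\bf closed} to $w$ if $c_w(g)=M$, where $M>\max_f u_f(W)+n\eta$ is fixed. Then $m_w(g)<0$, and $w$ does not work at $g$ in any IR outcome. In each construction, a firm is closed to a worker unless we specify otherwise.

To {\bf attach} a set $S$ to $f$ is to give each of its members disutility $-\eta$ at $f$. Their net contributions at $f$ are always positive. So they all work at $f$ in every IR outcome that is not blocked by a single hire.

With $S$ attached to $f$, we describe the disutility of a worker $i\notin S$ at $f$ by
\[
s_i:=u_f(i\,|\,S)-c_i(f).
\]
Her net contribution is $s_i$ when her colleagues are $S$, and $s_i-d_{ij}$ when they are $S\cup j$. As $u_f$ is weakly increasing, $u_f(i\,|\,S)\ge\max\{0,d_{ij}\}$. Hence $s_i$ describes an admissible disutility whenever $s_i\le\max\{0,d_{ij}\}+\eta$ for some $j$. All values used below meet this bound.

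\subsection{Dismissing and hiring}

\begin{theorem}\label{th:nopoach}
Let $\B$ be an at-will rule such that $(0,0,1)\notin\B$ or $(2,1,0)\in\B$. A market has a strategy-proof, $\B$-stable mechanism if and only if every $u_f$ belongs to $\C(\B)$.
\end{theorem}

\begin{proof}
{\sc Sufficiency.} This is Lemma~\ref{lm:vcg}(ii).

\medskip\noindent
{\sc Necessity.} Fix such a mechanism and a firm $f$. Attach a set $T$ to $f$ and take $w\in T$. If we raise $c_w(f)$ to any level below $u_f(w\,|\,T)$, the other members of $T$ still work at $f$. So the net contribution of $w$ stays positive, and she is hired with probability one. By Lemma~\ref{lm:env}(i) and IR, her expected payoff at $c_w(f)=-\eta$ is at least $u_f(w\,|\,T)+\eta$. That is,
\begin{equation}\label{eq:wage}
\mathbb{E}[p(w)]\ge u_f(w\,|\,T)\qquad\text{for all }w\in T.
\end{equation}
IR for $f$ now gives $\sum_{w\in T}u_f(w\,|\,T)\le u_f(T)$. Thus $u_f$ satisfies weak substitutes.

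Suppose that $(2,0,0)\in\B$, and let $T=S\cup\{i,j\}$ with distinct $i,j\notin S$. By (\ref{eq:wage}), the expected gain from dismissing $i$ and $j$ is at least
\[
u_f(i\,|\,T)+u_f(j\,|\,T)-\big[u_f(T)-u_f(S)\big]=-d_{ij}(S).
\]
Hence $d_{ij}(S)\ge0$, and $u_f$ is submodular.

Finally, suppose that $(2,1,0)\in\B$. Then $\B$ contains $(2,0,0)$ and $(1,1,0)$, so $u_f$ is submodular. If it violates gross substitutes, take $S,1,2,3$ as in (\ref{eq:triple}) and attach $S$ to $f$. Fix $s_3\in(d_{12},d_{23})$. Consider the profiles with $s_1,s_2\in(d_{12},d_{23}]$ and $\max\{s_1,s_2\}=d_{23}$.

Worker 3 cannot work alongside 1 or 2, as her net contribution would be at most $s_3-d_{23}<0$. Nor can the staff be $S\cup3$. In that case, replacing 3 by the better of 1 and 2 would gain $d_{23}-s_3+\pi_3>0$. So 3 is unemployed. Each $i\in\{1,2\}$ then has net contribution at least $s_i-d_{12}>0$, and both are hired.

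By Lemma~\ref{lm:env}(i), at $s_1=s_2=d_{23}$ each of them has expected payoff at least $d_{23}-d_{12}$. The expected gain from dismissing both and hiring 3 is therefore at least
\[
s_3-(2d_{23}-d_{12})+2(d_{23}-d_{12})=s_3-d_{12}>0,
\]
a contradiction.
\end{proof}

The rule that allows a firm to block with its own workers and the unemployed contains $(2,1,0)$. So does pairwise stability, where a firm recruits one worker and dismisses any number. Both rules require gross substitutes in every market. For firm 1 in Example~3 of \cite{BM26}, (\ref{eq:triple}) holds with $S=\emptyset$ and the last construction uses only non-negative disutilities. Thus the remark mentioned in the Introduction fails on their type space as well.

\subsection{Poaching}

\begin{theorem}\label{th:poach}
Let $u$ be a utility function on $W$ that violates gross substitutes. There is a market with three firms and one additional worker in which no strategy-proof mechanism is locally stable. One firm has utility $u(T\cap W)$, and the other two have unit-demand utilities. The conclusion holds even if only two workers have private information.
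\end{theorem}

\begin{proof}
Call the first firm $f$ and the unit-demand firms $g$ and $h$. Unspecified values at $g$ and $h$ are zero. In each of two cases we construct the market and suppose that it has a strategy-proof, locally stable mechanism. Claims about who works where follow from (\ref{eq:local}).

\medskip\noindent
{\sc Case 1: $u$ is not submodular.} Take $S,1,2$ with $d_{12}<0$, attach $S$ to $f$, and choose $\beta>0$ with $3\beta<-d_{12}$. Firm $h$ values 1 at $2\beta$ and 2 at $3\beta$. Let $c_1(h)=\beta$, $c_2(h)=0$ and $s_2=0$. Only $s:=s_1\in[2d_{12},\eta]$ varies. Note that $m_2(h)\in\{\beta,3\beta\}$.

If 1 is at $f$, then $m_2(f)=-d_{12}>3\beta$, so 2 is at $f$. Then $h$ is vacant and $\pi_1\ge m_1(h)=\beta$. If 1 is not at $f$, then $m_2(f)=0$, so 2 is at $h$. Then $m_1(h)=-\beta$ and 1 is unemployed.

Hence $U(s)\ge\beta q(s)$ for worker 1. At $s=2d_{12}$ we have $m_1(f)<0$, so $U(2d_{12})=0$. Lemma~\ref{lm:env}(ii) gives $U(\eta)=0$. But at $s=\eta$ we have $m_1(f)>0$, so 1 cannot be unemployed. She is therefore at $f$, and $U(\eta)\ge\beta$, a contradiction.

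\medskip\noindent
{\sc Case 2: $u$ is submodular.} Take $S,1,2,3$ as in (\ref{eq:triple}), attach $S$ to $f$, and call the additional worker 4. Put $D:=d_{13}$. Choose $\beta>0$, and then $\eps>0$, such that
\begin{equation}\label{eq:eps}
5\beta\le d_{23}-d_{12},\qquad \eps\le\min\Big\{\eta,\frac{\beta}{32}\Big\},\qquad \frac{70\,\eps\,e^{2D/\beta}}{\beta}<\frac{\beta}{4D}.
\end{equation}
The values and disutilities are as follows.

\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
worker $i$ & 1 & 2 & 3 & 4\\ \hline\hline
$s_i$ at $f$ & $s$ & $d_{12}+4\beta$ & $d_{23}+\eps$ & closed\\ \hline
value to $g$ & $7\eps$ & 0 & $3\eps$ & $6\eps$\\
disutility at $g$ & 0 or closed & closed & $\eps$ & $\eps$ or closed\\ \hline
value to $h$ & $2\beta$ & $3\beta$ & 0 & $2\eps$\\
disutility at $h$ & $\beta$ & 0 & closed & $2\eps-r$\\ \hline
\end{tabular}
\end{center}

Only the types of 1 and 4 vary. We have $s\in[0,D+\eps]$ and $r\in[0,\eps]$, and $g$ is either closed to each of them or {\sl open} at the stated disutility. We will show that 4 gains by reporting that $g$ is closed to her. When she applies to $g$, she drives 3 to $f$, where 3 displaces both 1 and 2. These two then take both of the jobs that 4 could hold.

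Three observations hold in every locally stable outcome at these profiles.

\begin{enumerate}
\item[(a)] {\sl If 3 is at $f$, then $m_1(f)=s-D$, $m_1(h)<0$ and $m_4(h)<0$.}

Indeed, $m_2(f)\le d_{12}+4\beta-d_{23}<0$ while $m_2(h)\ge\beta$, so 2 is at $h$. Workers 1 and 4 then add nothing at $h$, where their disutilities are positive.

\item[(b)] {\sl If 3 is not at $f$, then 2 is at $f$ and $m_1(h)\ge\beta/2$. If also $s\ge D$, then 1 is at $f$.}

Indeed, $m_2(f)\ge4\beta>3\beta\ge m_2(h)$, so 2 is at $f$. Hence $m_1(h)\in\{\beta-2\eps,\beta\}$. If $s\ge D$, then $m_1(f)=s-d_{12}\ge5\beta$, which exceeds $m_1(h)$ and $m_1(g)$.

\item[(c)] {\sl If $g$ is open to 1, then $\eps\le m_1(g)\le7\eps$.}

This holds because no other worker is worth more than $6\eps$ to $g$.
\end{enumerate}

\noindent
{\sc Step 1: Worker 4 gets very little when $g$ is open to her.} Let $g$ be open to both 1 and 4, let $r=\eps$, and let $s\in[0,D]$.

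Suppose that 1 is at $f$. Then 3 is not, for otherwise (a) and (c) would give $m_1(f)\le0<m_1(g)$. By (b), $\pi_1\ge m_1(h)\ge\beta/2$.

Suppose that 1 is not at $f$. One of 1 and 4 is at $g$, because if 1 is not, then $m_4(g)\ge2\eps>\eps\ge m_4(h)$. Hence $m_3(g)=-\eps$. As $m_3(f)\ge s_3-d_{23}=\eps$, worker 3 is at $f$. By (a) and (c), worker 1 is at $g$ and $\pi_1\le7\eps$. Now $m_4(g)=-\eps$ and $m_4(h)<0$, so 4 is unemployed.

Apply Lemma~\ref{lm:env} to worker 1 and firm $f$. We have shown that $U(s)\ge(\beta/2)q(s)$. At $s=0$ we have $m_1(f)\le0<m_1(g)$, so 1 is not at $f$ and $U(0)\le7\eps$. Part (ii) gives
\[
q(D)\le\frac{2}{\beta}\,U(D)\le\frac{14\,\eps\,e^{2D/\beta}}{\beta}.
\]
Worker 4 is employed only when 1 is at $f$, and her payoff never exceeds $5\eps$. So at $s=D$ her expected payoff is at most
\begin{equation}\label{eq:upper}
\frac{70\,\eps^2e^{2D/\beta}}{\beta}.
\end{equation}

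\noindent
{\sc Step 2: Worker 4 gets more when $g$ is closed to her.} Let $g$ be closed to 4, and fix $r\in(0,\eps]$.

First let 1 report that $s=D+\eps$ and that $g$ is closed to her. Then $m_3(g)=2\eps$. If 3 were at $f$, then by (a) the only positive net contribution of 1 would be $m_1(f)=\eps$, so 1 would be at $f$. But then $m_3(f)\le s_3-D\le\eps<m_3(g)$, which is impossible. So 3 is not at $f$. By (b), worker 1 is at $f$, with a payoff of at least $\beta/2$ at the reported type.

Now let the true type of 1 have $s=D$ and $g$ open. The report just considered would give her at least $\beta/2-\eps$, so the truthful report must do so as well. Let $\rho$ be the probability that 3 is not at $f$ when 1 reports truthfully. If 3 is at $f$, then $\pi_1\le7\eps$ by (a) and (c). If not, then 1 and 2 are at $f$ by (b), and $\pi_1\le D-d_{12}\le D$. Therefore
\[
7\eps+\rho D\ \ge\ \frac\beta2-\eps,\qquad\text{and so}\qquad\rho\ge\frac{\beta}{4D}.
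\]
When 1 and 2 are at $f$, we have $m_4(h)=r>0$, so 4 works at $h$. Thus 4 works at $h$ with probability at least $\beta/(4D)$, for every $r\in(0,\eps]$. Apply Lemma~\ref{lm:env}(i) to worker 4 and firm $h$. Together with IR, it shows that her expected payoff at $r=\eps$ is at least
\begin{equation}\label{eq:lower}
\frac{\eps\beta}{4D}.
\end{equation}

\noindent
{\sc Step 3: The manipulation.} Let 1 have $s=D$ and $g$ open, and let 4 have $r=\eps$ and $g$ open. By telling the truth, 4 gets at most (\ref{eq:upper}). If she reports instead that $g$ is closed to her, she can be employed only at $h$, where her report is accurate. So she gets at least (\ref{eq:lower}). By (\ref{eq:eps}) this is strictly more, contradicting strategy-proofness.
\end{proof}

If $u$ satisfies weak substitutes, the market just constructed has a locally stable outcome at every profile. Take an efficient matching and set $\pi_w=m_w(\mu(w))$. Moving $w$ alone to $g$ changes the total surplus by $m_w(g)-m_w(\mu(w))$, so (\ref{eq:local}) holds. Weak substitutes gives IR for firms. The obstacle in Theorem~\ref{th:poach} is then entirely one of incentives.

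\subsection{The classification}

A {\bf domain} $\U$ specifies a set of utility functions for each finite set of workers. It is {\bf rich} if it contains all unit-demand utilities and, whenever it contains $u$ on $W$, it also contains $T\mapsto u(T\cap W)$ on any larger set of workers. Each of the three classes $\C(\B)$ is a rich domain.

\begin{theorem}\label{th:main}
Let $\B$ be an at-will rule and $\U$ a rich domain. The following are equivalent.
\begin{enumerate}
\item[(i)] Every market with utilities in $\U$ has a strategy-proof, $\B$-stable mechanism.
\item[(ii)] The VCG mechanism is $\B$-stable in every market with utilities in $\U$.
\item[(iii)] $\U\subseteq\C(\B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lm:vcg} shows that (iii) implies (ii). As VCG is strategy-proof, (ii) implies (i). Assume (i) and let $u\in\U$. If $(0,0,1)\notin\B$, apply Theorem~\ref{th:nopoach} to the market whose only firm has utility $u$. If $(0,0,1)\in\B$, every $\B$-stable outcome is locally stable. Were $u$ to violate gross substitutes, the market of Theorem~\ref{th:poach} would have utilities in $\U$ and would contradict (i). In both cases $u\in\C(\B)$.
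\end{proof}

Theorem~\ref{th:poach} chooses the rivals of the offending firm. If one-for-one replacement is also allowed, almost any submodular rival will do.

\begin{theorem}\label{th:generic}
Let the rule $\B$ contain $(1,1,0)$ and $(0,0,1)$. Consider a market with at least two firms in which $u_g(\{i,j\})<u_g(i)+u_g(j)$ for every firm $g$ and all distinct workers $i,j$. It has a strategy-proof, $\B$-stable mechanism if and only if every utility satisfies gross substitutes. The proof of necessity uses only one privately informed worker.
\end{theorem}

\begin{proof}
{\sc Sufficiency.} This is Lemma~\ref{lm:vcg}(ii).

\medskip\noindent
{\sc Necessity.} Suppose that $u_f$ violates gross substitutes. Take $S,1,2$ with $d_{12}<0$ if $u_f$ is not submodular, and take $S,1,2,3$ as in (\ref{eq:triple}) otherwise. Attach $S$ to $f$. Let $h$ be another firm, and put $\gamma:=u_h(1)+u_h(2)-u_h(\{1,2\})>0$. For a small $\beta\in(0,\gamma/2)$, set
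\[
c_1(h)=u_h(1)-\beta,\qquad c_2(h)=u_h(2)-2\beta.
\]
These disutilities are positive, and $m_2(h)\le2\beta$. Every $\B$-stable outcome satisfies (\ref{eq:local}).

If both 1 and 2 are at $f$, then $\pi_1\ge m_1(h)=\beta$. If neither is, then 1 is unemployed. Indeed, she cannot work at $h$ together with 2, as $\beta-\gamma<0$. Nor can she work there alone, as $h$ would gain $\beta+\pi_1>0$ by replacing her with the unemployed worker 2.

We now choose the remaining disutilities, and an interval $[\underline s,\overline s]$ for $s_1$, so that 2 is at $f$ exactly when 1 is. We also ensure that 1 is never at $f$ when $s_1=\underline s$ and always at $f$ when $s_1=\overline s$. Then $U\ge\beta q$, $U(\underline s)=0$ and $U(\overline s)\ge\beta$, contradicting Lemma~\ref{lm:env}(ii).

If $d_{12}<0$, take $3\beta<-d_{12}$, $s_2=-\beta$, and the interval $[2d_{12},\eta]$. Then $m_2(f)$ exceeds $2\beta$ if 1 is at $f$ and is negative otherwise. At the lower endpoint, $m_1(f)<0$. At the upper endpoint, $m_1(f)>0$, so 1 is not unemployed and must be at $f$.

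Under (\ref{eq:triple}), take $s_3\in(d_{12},d_{23})$, $s_2=d_{12}+3\beta<s_3$, and the interval $[-1,d_{23}]$. Worker 3 cannot work alongside 1 or 2. If 1 is at $f$, then $m_2(f)=3\beta$, so 2 is at $f$. If 2 were at $f$ without 1, replacing her by 3 would gain $s_3-s_2+\pi_2>0$. At the lower endpoint, $m_1(f)<0$. At the upper endpoint, suppose that 1 is not at $f$. Then she is unemployed and the staff of $f$ is $S$ or $S\cup3$. Firm $f$ gains at least $d_{23}-s_3>0$ by moving to $S\cup1$, which is a permitted deviation. So 1 is at $f$.
\end{proof}

By Fact~\ref{fa:gs}, gross substitutes forces two of $d_{12},d_{13},d_{23}$ to be equal. So with at least two firms and three workers, Theorem~\ref{th:generic} excludes every submodular profile outside a finite union of hyperplanes.

\section{Discussion}\label{se:disc}

\subsection{Job security}

Under an at-will rule, an organization that wants to accommodate all submodular utilities must forbid poaching. Its alternative is to forbid dismissals, as in the job-security model of \cite{FKLS17}. That also works, but it requires an inefficient mechanism among deterministic ones. Say that a domain is {\bf closed under tenure} if, with $u$ on $W$, it contains $T\mapsto u(S\cup T)-u(S)$ on $W\setminus S$ for every $S\subseteq W$.

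\begin{proposition}\label{pr:js}
Let the rule $\B$ contain $(0,1,0)$ and $(0,0,1)$ but not $(1,0,0)$.
\begin{enumerate}
\item[(i)] Every market with submodular utilities has a strategy-proof, $\B$-stable mechanism.
\item[(ii)] If every market in a domain closed under tenure has such a mechanism, then all utilities in the domain are submodular.
\item[(iii)] If every market in a rich domain has such a mechanism that is also deterministic and efficient, then all utilities in the domain satisfy gross substitutes.
\end{enumerate}
\end{proposition}

The mechanism in (i) is the greedy algorithm of \cite{LLN06}, with each worker paid her marginal product on arrival. The existence of outcomes with this kind of stability under submodularity is known; see \cite{FKL12}. Parts (i) and (iii) show that the equivalence with VCG in Theorem~\ref{th:main} depends on the right to dismiss.

\subsection{Approximate stability}

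Firms might not deviate for small gains. For $\alpha\ge1$ and non-negative disutilities, call an IR outcome {\bf $\alpha$-locally stable} if, for every worker $w$ and every firm $g$,
\[
p(w)\le\alpha\,u_g(w\,|\,\mu(g))\ \text{ if }g=\mu(w),\qquad
u_g(w\,|\,\mu(g))\le\alpha\,\big[c_w(g)+\pi_w\big]\ \text{ if }g\ne\mu(w).
\]
A firm now dismisses a worker only if she costs more than $\alpha$ times her marginal product. It recruits a worker only if she is worth more than $\alpha$ times the salary needed to attract her. The case $\alpha=1$ is local stability.

\begin{proposition}\label{pr:alpha}
For every $\alpha\ge1$, there is a market with two submodular firms and three workers in which no strategy-proof mechanism on non-negative types always selects an $\alpha$-locally stable outcome.
\end{proposition}

\subsection{What remains open}

In Theorem~\ref{th:generic} and Proposition~\ref{pr:alpha}, only one worker's type varies. These impossibilities therefore hold for Bayesian incentive compatibility too, under any prior whose support is the interval of profiles used in the proof. Case 2 of Theorem~\ref{th:poach} uses dominant strategies for two workers, and we do not know whether it has a Bayesian version.

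For local stability itself we have found the largest rich domain, but not the set of all individual markets with a strategy-proof, locally stable mechanism. This set includes every one-firm market with weak substitutes, so it depends on the rivals. For rules that allow poaching but forbid dismissals, we have not determined the largest domain without closure under tenure.

\appendix

\section{Missing proofs}

\noindent
{\bf Proof of Lemma~\ref{lm:env}:} A worker of type $s'$ who reports $s$ obtains $U(s)+(s'-s)q(s)$. For $s<s'$, the two incentive constraints give
\[
(s'-s)q(s)\le U(s')-U(s)\le(s'-s)q(s').
\]
Thus $q$ is weakly increasing, $U$ is Lipschitz, and $U'=q$ almost everywhere. This proves (i). Under the hypothesis of (ii), the Lipschitz function $e^{-s/\lambda}U(s)$ has derivative $e^{-s/\lambda}[q(s)-U(s)/\lambda]\le0$ almost everywhere. Hence it is weakly decreasing.\hfill$\blacksquare$

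\bigskip\noindent
{\bf Proof of Lemma~\ref{lm:vcg}:} (i) Let $f$ move to $T$ without poaching, and let $R=\mu(f)\setminus T$ have at most one member. Giving $T$ to $f$ and leaving the other firms unchanged yields a matching that does not use $R$. Hence
\[
V(W\setminus R)\ge V(W)+v_f(T)-v_f(\mu(f)).
\]
As $|R|\le1$, we have $\pi(R)=V(W)-V(W\setminus R)$. The recruits have zero payoffs, so the gain is $v_f(T)-v_f(\mu(f))+\pi(R)\le0$.

(ii) If $\C(\B)$ is gross substitutes, use Fact~\ref{fa:core}. Otherwise, by downward closure, each kind in $\B$ is either $(a,b,0)$ with $a\le1$ or $(a,0,0)$ with $a\ge2$. The first form is covered by (i), which also gives $\pi_w\le v_f(w\,|\,\mu(f))$ for $w\in\mu(f)$. Workers' payoffs are non-negative, and weak substitutes gives $\pi(\mu(f))\le v_f(\mu(f))$. So the outcome is IR. The second form occurs only if $\C(\B)$ is submodularity. In that case, for every $R\subseteq\mu(f)$,
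\[
\pi(R)\le\sum_{w\in R}v_f(w\,|\,\mu(f))\le v_f(\mu(f))-v_f(\mu(f)\setminus R),
\]
so dismissing $R$ does not block.\hfill$\blacksquare$

\bigskip\noindent
{\bf Proof of Proposition~\ref{pr:js}:} (i) Take the workers in a fixed order. At the turn of $w$, each firm $f$ offers her the salary $u_f(w\,|\,A_f)$, where $A_f$ is its staff so far. She is given the best of these offers and unemployment, according to her report. The offers do not depend on her report, so the mechanism is strategy-proof and $\pi_w\ge0$. Each firm's salaries add up to its utility, so the outcome is IR.

For $w\notin\mu(f)$, submodularity gives $\pi_w\ge u_f(w\,|\,A_f)-c_w(f)\ge m_w(f)$. A permitted deviation has $T\supseteq\mu(f)$. By submodularity its gain is at most $\sum_{w\in T\setminus\mu(f)}[m_w(f)-\pi_w]\le0$.

(ii) The derivation of weak substitutes in Theorem~\ref{th:nopoach} uses only IR and the kind $(0,1,0)$. So every utility in the domain satisfies weak substitutes. For the utility $T\mapsto u(S\cup T)-u(S)$ at $T=\{i,j\}$, this condition reads $d_{ij}(S)\ge0$.

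(iii) The type space is convex. By \cite{H79}, a deterministic, efficient, strategy-proof mechanism gives $w$ the payoff $V(W)$ plus a term that does not depend on her type. When all firms are closed to her, her payoff is zero and $V(W)=V(W\setminus w)$. So the mechanism is VCG. By Lemma~\ref{lm:vcg}(i), no single dismissal blocks it. If it is $\B$-stable, it is therefore locally stable, and Theorem~\ref{th:poach} applies.\hfill$\blacksquare$

\bigskip\noindent
{\bf Proof of Proposition~\ref{pr:alpha}:} Modify Example~\ref{ex:one} as follows. Tasks $A,B,C$ are worth $5\alpha^3$, $7\alpha^5$, $1$. Firm $h$ values the workers at $2\alpha$, $3\alpha$, $0$. Their disutilities are $x$, $1$, $6\alpha^4$ at $f$ and $1$, $0$, $1$ at $h$. Consider an $\alpha$-locally stable outcome. Worker 3 is not at $h$, where she has zero marginal product and positive disutility.

Suppose that 1 is at $f$. Worker 3 could be paid at most $5\alpha^4$ there, so she is not at $f$. The marginal product of 2 at $f$ is then $5\alpha^3$. If 2 were not at $f$, we would have $\pi_2\le3\alpha^2$ and $\alpha(1+\pi_2)<5\alpha^3$, which is not allowed. So 2 is at $f$ and $h$ is vacant. Hence $2\alpha\le\alpha(1+\pi_1)$, that is, $\pi_1\ge1$.

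Suppose that 1 is not at $f$. The marginal product of 3 at $f$ is at least $7\alpha^5>\alpha\cdot6\alpha^4$, so she is not unemployed and must be at $f$. Then 2 adds nothing at $f$ and is not there. She has positive marginal product and zero disutility at $h$, so she works at $h$. Then 1 adds nothing at $h$ and is unemployed.

Thus $U\ge q$ for worker 1. When $x>\alpha u_f(W)$ she is not at $f$, so $U=0$. By Lemma~\ref{lm:env}(ii), $U=0$ at $x=0$ as well. But her marginal product at $f$ is at least 1, so she cannot be unemployed at $x=0$. She is then at $f$ and $U\ge1$, a contradiction.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Ausubel and Milgrom(2002)]{AM02}
Ausubel, L. and P. Milgrom (2002): ``Ascending Auctions with Package Bidding,'' {\it Frontiers of Theoretical Economics}, 1.

\bibitem[Bikhchandani and Mishra(2026)]{BM26}
Bikhchandani, S. and D. Mishra (2026): ``Strategy-proof and Efficient Job Matching with Participation Constraints,'' arXiv:2605.01715.

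\bibitem[Fu et~al.(2012)]{FKL12}
Fu, H., R. Kleinberg, and R. Lavi (2012): ``Conditional Equilibrium Outcomes via Ascending Price Processes with Applications to Combinatorial Auctions with Item Bidding,'' {\it ACM Conference on Electronic Commerce}.

\bibitem[Fu et~al.(2017)]{FKLS17}
Fu, H., R. Kleinberg, R. Lavi, and R. Smorodinsky (2017): ``Job Security, Stability, and Production Efficiency,'' {\it Theoretical Economics}, 12, 1--24.

\bibitem[Gul and Stacchetti(1999)]{GS99}
Gul, F. and E. Stacchetti (1999): ``Walrasian Equilibrium with Gross Substitutes,'' {\it Journal of Economic Theory}, 87, 95--124.

\bibitem[Hatfield et~al.(2014)]{HKK14}
Hatfield, J., F. Kojima, and S. Kominers (2014): ``Investment Incentives in Labor Market Matching,'' {\it American Economic Review}, 104(5), 436--441.

\bibitem[Hatfield et~al.(2021)]{HKW21}
Hatfield, J., S. Kominers, and A. Westkamp (2021): ``Stability, Strategy-Proofness, and Cumulative Offer Mechanisms,'' {\it Review of Economic Studies}, 88, 1457--1502.

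\bibitem[Hatfield and Milgrom(2005)]{HM05}
Hatfield, J. and P. Milgrom (2005): ``Matching with Contracts,'' {\it American Economic Review}, 95, 913--935.

\bibitem[Holmstr\"om(1979)]{H79}
Holmstr\"om, B. (1979): ``Groves' Scheme on Restricted Domains,'' {\it Econometrica}, 47, 1137--1144.

\bibitem[Jackson and Wolinsky(1996)]{JW96}
Jackson, M. and A. Wolinsky (1996): ``A Strategic Model of Social and Economic Networks,'' {\it Journal of Economic Theory}, 71, 44--74.

\bibitem[Karmokar and Mishra(2026)]{KM26}
Karmokar, M. and D. Mishra (2026): ``von Neumann-Morgenstern Stable Sets in Job Matching Problems,'' arXiv:2611.00708.

\bibitem[Kelso and Crawford(1982)]{KC82}
Kelso, A. and V. Crawford (1982): ``Job Matching, Coalition Formation, and Gross Substitutes,'' {\it Econometrica}, 50, 1483--1504.

\bibitem[Lehmann et~al.(2006)]{LLN06}
Lehmann, B., D. Lehmann, and N. Nisan (2006): ``Combinatorial Auctions with Decreasing Marginal Utilities,'' {\it Games and Economic Behavior}, 55, 270--296.

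\bibitem[Myerson(1981)]{My81}
Myerson, R. (1981): ``Optimal Auction Design,'' {\it Mathematics of Operations Research}, 6, 58--73.

\bibitem[Reijnierse et~al.(2002)]{RGP02}
Reijnierse, H., A. van Gellekom, and J. Potters (2002): ``Verifying Gross Substitutability,'' {\it Economic Theory}, 20, 767--776.

\bibitem[Schlegel(2018)]{Sc18}
Schlegel, J. C. (2018): ``Equivalent Choice Functions and Stable Mechanisms,'' arXiv:1812.10326.

\end{thebibliography}

\end{document}
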